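# A Sharp Threshold for Shape Preservation in Beta–Bernstein Smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Beta–Bernstein smoother preserves positivity, monotonicity, convexity and convexity of every higher order. Its variance constant, however, is that of the normal kernel and not the smaller one of the Epanechnikov kernel. This paper asks how many of these shape properties are compatible with a smaller variance. The design is equispaced, the smoothing parameter satisfies $\lambda\to\infty$ and $\lambda/n\to0$, and the competitors are all linear smoothers with the same leading bias which preserve convexity of orders $0,\ldots,r$. The Epanechnikov constant is attainable if and only if $r=o(\lambda^{1/2})$. When $r$ is any fixed positive multiple of $\lambda^{1/2}$ that constant is out of reach, but the Beta–Bernstein constant can still be strictly improved. No improvement is possible if and only if $r/\lambda^{1/2}\to\infty$. For the optimal order of $\lambda$ the threshold is $n^{1/5}$.

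*Key words:* Bernstein polynomials, beta kernels, Epanechnikov kernel, higher order convexity, integrated variance, non-parametric regression, shape preservation

## 1. Introduction

This paper determines how many orders of convexity a linear smoother on $[0,1]$ can preserve before it loses efficiency. The question arises from the Beta–Bernstein smoother of Brown & Chen (1999).

That estimator was designed to avoid boundary bias. It averages the Bernstein polynomial of the data against a beta density, and each of the two steps respects shape (Popoviciu, 1935; Adell *et al.*, 1993). As a result, whenever the $k$th differences of the data are non-negative, so is the $k$th derivative of the estimate. On the other hand, beta kernels are asymptotically normal in the interior. Among non-negative kernels of given variance the most efficient is the quadratic one of Hodges & Lehmann (1956) and Epanechnikov (1969).

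On the whole line there would be no conflict, because convolution with any density preserves convexity of every order. On an interval the kernel has to change shape near the ends, and it is not clear how much of the shape preservation an efficient smoother can retain.

Related questions have been studied with other measures of cost. The closest work known to us is that of Berens & DeVore (1980). They showed that the Bernstein operator has the smallest second moment among operators into polynomials of degree $n$ which reproduce linear functions and preserve convexity of all orders. Sidorov (2012) bounded the rate of approximation by operators of finite rank which preserve convexity of a given order. Pinelis (2020) determined which of the classical kernel regression estimators preserve monotonicity. For beta kernels, Chen (2000) gave risk expansions for several variants, and Bertin & Klutchnikoff (2011) studied minimax rates in density estimation. We know of no earlier result on how the attainable variance depends on the number of orders preserved.

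The present paper locates the transition exactly, for smoothers having the same leading bias as the Beta–Bernstein estimator. It takes place when the number of orders is comparable with $\lambda^{1/2}$, the reciprocal of the interior bandwidth. The lower bound comes from an inequality for the eigenvalues of a shape-preserving operator. The improved estimators are built from signed mixtures of affine contractions of the interval.

Section 2 defines the class of smoothers, and section 3 states the results, of which theorem 4 is the main one. Section 4 describes the improved estimators. The proofs are given in section 5.

## 2. Shape-preserving smoothers

The observations are

$$y_j=m(j/n)+e_j,\qquad j=0,1,\ldots,n, \tag{1}$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2$. Throughout, $\lambda=\lambda_n\to\infty$ with $\lambda/n\to0$, and $q=q(x)=x(1-x)$.

The Bernstein smoother is $\hat m_b=\sum_jy_jf_j$, where $f_j(t)=\binom nj t^j(1-t)^{n-j}$. For $\ell>0$ and $a\ge0$ define

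$$B_{\ell,a}f(x)=Ef(Y),\qquad Y\sim\text{Beta}\{\ell x+a,\ \ell(1-x)+a\}, \tag{2}$$

a zero parameter giving a point mass. The Beta–Bernstein estimator is $\hat m=B_{\lambda,1}\hat m_b$.

A *linear smoother* has the form $\tilde m(x)=\sum_jy_jw_j(x)$, with continuous weights adding to one. Its expectation is $Tm$, where $Tf=\sum_jf(j/n)w_j$.

We say that $\tilde m$ has *shape order* $r$, where $0\le r\le n$, if the following holds for each $k=0,\ldots,r$: whenever all $k$th differences of the data are non-negative, all $k$th order divided differences of $\tilde m$ are non-negative. Shape order 0 means that the weights are non-negative. Order 1 adds monotonicity and order 2 adds convexity. The estimator $\hat m$ has shape order $n$; lemma 1 contains a short proof.

Brown & Chen showed that the leading bias of $\hat m$ is $\lambda^{-1}\mathcal Am$, where

$$\mathcal Af=(1-2x)f'+\tfrac12x(1-x)f''.$$

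We call a sequence of smoothers with non-negative weights *matched* if, for every polynomial $f$,

$$\lambda(Tf-f)\to\mathcal Af\quad\text{uniformly on }[0,1]. \tag{3}$$

By Taylor's formula, (3) gives $|Tf-f|\le C\lambda^{-1}\|f\|_{C^2}$, and so (3) extends to all $f\in C^2[0,1]$. Put

$$V(\tilde m)=n\lambda^{-1/2}\int_0^1\sum_{j=0}^nw_j^2(x)\,dx. \tag{4}$$

The mean integrated squared error of a matched sequence is then, for every $m\in C^2[0,1]$,

$$\mathrm{MISE}(\tilde m)=\lambda^{-2}\int_0^1(\mathcal Am)^2\,dx+\sigma^2n^{-1}\lambda^{1/2}V(\tilde m)+o(\lambda^{-2}). \tag{5}$$

Thus $V$ ranks matched smoothers for all regression curves at once.

The factor $x(1-x)$ in $\mathcal A$ is forced by shape preservation. Suppose that the shape order is at least 3, and that (3) holds with a limit $A_1f'+A_2f''$. The operator $T$ does not raise the degree of linear or quadratic polynomials, so $A_2$ is a quadratic. At $x=0$ we have $(Tt^2)^2\le(Tt)(Tt^3)=o(\lambda^{-2})$, whence $A_2(0)=0$. Similarly $A_2(1)=0$.

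## 3. Main results

Let $K_E(z)=3(1-z^2/5)_+/(4\sqrt5)$ be the Epanechnikov density with unit variance, and let $c_E$ be its characteristic function. The two relevant constants are

$$v_E=\pi\int K_E^2=\frac{3\pi}{5\sqrt5}\approx0.843,\qquad v_G=\frac{\sqrt\pi}{2}\approx0.886.$$

The second belongs to the Beta–Bernstein estimator, that is $V(\hat m)\to v_G$. This is theorem 3 of Brown & Chen. Their argument is informal, and a proof for all $\lambda=o(n)$ is included in section 5.

The main result combines one lower bound with two constructions.

**Theorem 1**

*Let $0\le\tau\le\infty$. If a matched sequence has shape orders $r_n$ with $\liminf r_n\lambda^{-1/2}\ge\tau$, then*

$$\liminf V(\tilde m)\ge\max\left[v_E+\int_0^\tau\{e^{-y^2/2}-c_E(y)\}_+^2\,dy,\ \ \int_0^\tau e^{-y^2}\,dy\right]. \tag{6}$$

Since $e^{-y^2/2}-c_E(y)=y^4/28+O(y^6)$, the bound exceeds $v_E$ for every $\tau>0$. It tends to $v_G$ as $\tau\to\infty$.

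**Theorem 2**

*For every $\delta>0$ there are $\tau>0$ and a matched sequence, of shape order $\lfloor\tau\lambda^{1/2}\rfloor$ for all large $n$, such that $\limsup V(\tilde m)\le v_E+\delta$.*

In theorem 2 the constant $\tau$ is small. The next theorem shows that some gain remains however large it is.

**Theorem 3**

*For every $0<\tau<\infty$ there is a matched sequence, of shape order $\lfloor\tau\lambda^{1/2}\rfloor$ for all large $n$, such that $\limsup V(\tilde m)<v_G$.*

These three theorems give the threshold.

**Theorem 4**

*Let $\lambda\to\infty$ and $\lambda/n\to0$, and let $0\le r_n\le n$ be any integers.*

(i) *Some matched sequence of shape orders $r_n$ has $V(\tilde m)\to v_E$ if and only if $r_n/\lambda^{1/2}\to0$.*

(ii) *Every matched sequence of shape orders $r_n$ has $\liminf V(\tilde m)\ge v_G$ if and only if $r_n/\lambda^{1/2}\to\infty$.*

Suppose that $V(\tilde m)\to v$ and $\mathcal Am\not\equiv0$. The leading terms of (5) are minimized by a $\lambda$ of order $n^{2/5}$, and the minimum is

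$$5\left(\tfrac14v\sigma^2\right)^{4/5}\left\{\int_0^1(\mathcal Am)^2\,dx\right\}^{1/5}n^{-4/5}.$$

The threshold is then $n^{1/5}$. Below it, the optimal MISE of Brown & Chen can be multiplied by $(v_E/v_G)^{4/5}\approx0.961$ for every such curve.

When $r_n/\lambda^{1/2}$ has a finite positive limit, theorems 1 and 3 place the best constant strictly between $v_E$ and $v_G$. We have not determined its exact value.

## 4. The improved estimators

Theorems 2 and 3 use the same construction. It is an asymptotic one, and we make no claim about its performance in samples of moderate size. The ingredients do not depend on $n$:

- constants $0<\eta<1$, $0<\epsilon\le1$ and $L\ge2$;
- a probability measure $\gamma$ on $[1,\infty)$ with finite mean;
- a symmetric $C^\infty$ function $\Psi_0(\alpha,\beta)$ with compact support in $(0,L/4)^2$.

Write $\Psi=\partial_\alpha^2\partial_\beta^2\Psi_0$ and

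$$s_0=(1-\eta)\int s\,\gamma(ds)+\eta L^2/3+\epsilon,\qquad \Lambda=s_0\lambda,\qquad h=\Lambda^{-1/2}.$$

Note that $s_0\ge1$. For $n$ so large that $hL<1$, define

$$Sf(x)=\iint f[x+h\{\beta(1-x)-\alpha x\}]\,\Psi(\alpha,\beta)\,d\alpha\,d\beta, \tag{7}$$

$$Jf(x)=E\big[x\,f\{x+h\Omega(1-x)\}+(1-x)\,f(x-h\Omega x)\big], \tag{8}$$

where $\Omega$ is uniform on $[0,L]$. The operator $J$ is the reproduction step in the flows of Bertoin & Le Gall (2003). The estimator is

$$\tilde m=U\,B_{\Lambda/\epsilon,\ s_0/\epsilon}\,\hat m_b,\qquad U=(1-\eta)\left\{\int B_{\Lambda/s,\,0}\,\gamma(ds)+S\right\}+\eta J. \tag{9}$$

The signed operator $S$ changes the shape of the kernel and leaves the leading bias alone. Its negative part is covered by the beta mixture in the interior, and by $J$ near the ends.

The maps in (7) are affine. Taking $k$ derivatives therefore just multiplies $\Psi$ by $\{1-h(\alpha+\beta)\}^k$, so that for large $n$ the order $k$ matters only through $u=kh$. At the point $x+hz$, the kernels which $S$ and the beta mixture apply to the $k$th derivative are approximately

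$$\delta_u(x,z)=\int e^{-u\omega}\,\Psi\{\omega(1-x)-z,\ z+\omega x\}\,d\omega, \tag{10}$$

$$g_u(x,z)=\int e^{-su^2/2}\,\phi_{sq}\{z-su(\tfrac12-x)\}\,\gamma(ds). \tag{11}$$

Here $\phi_s$ is the $N(0,s)$ density. We also use the standardized forms

$$\Gamma_x(\zeta)=q^{1/2}\delta_0(x,q^{1/2}\zeta),\qquad P_x=\int\phi_s\,\gamma(ds)+\Gamma_x.$$

The function $\Gamma_x$ is the density of the image of $\Psi$ under $(\alpha,\beta)\mapsto q^{-1/2}\{\beta(1-x)-\alpha x\}$.

## 5. Proofs

Below, $C$ is a generic constant not depending on $n$, and $\mathcal P_k$ denotes the polynomials of degree at most $k$. Also $(a)_k=a(a+1)\cdots(a+k-1)$, and $\|\cdot\|$ is the $L^2$ norm.

**Lemma 1**

*For $k\ge1$ and every polynomial $f$,*

$$(B_{\ell,a}f)^{(k)}(x)=\frac{\ell^k}{(\ell+2a)_k}\,Ef^{(k)}\{(1-R)Y+RW\}.$$

*Here $Y$, $R$ and $W$ are independent, $Y$ is as in (2), and $R\sim\mathrm{Beta}(k,\ell+2a)$. The variable $W$ is the average of $k$ independent uniform variables $\xi_i$ on $[0,1]$, taken with independent $\mathrm{Dirichlet}(1,\ldots,1)$ weights.*

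*Proof.* If $(D_i)$ is Dirichlet with parameters $(\alpha_i)$ and $|t_i|<1$, then

$$E\Big(1-\sum D_it_i\Big)^{-\sum\alpha_i}=\prod(1-t_i)^{-\alpha_i};$$

see Carlson (1977). Take $M=\ell+2a$ and $f(t)=(1-zt)^{-M}$, so that $B_{\ell,a}f(x)=(1-z)^{-\ell x-a}$. Because $-\log(1-z)=zE(1-z\xi_i)^{-1}$, the $k$th derivative in $x$ is

$$\ell^kz^k(1-z)^{-\ell x-a}E\prod_{i=1}^k(1-z\xi_i)^{-1}=\ell^kz^kE[1-z\{(1-R)Y+RW\}]^{-M-k},$$

where the Dirichlet identity has been used again. This is the stated formula for this $f$. Comparing powers of $z$ gives it for all monomials. ∎

The $k$th derivative of $\hat m_b$ is a non-negative combination of the $k$th differences of the data. Hence lemma 1 shows that $\hat m$ has shape order $n$.

We turn to the lower bound. Let $T$ come from a smoother of shape order $d+1$. If $f\in\mathcal P_k$ with $k\le d$, both $f$ and $-f$ have non-negative differences of order $k+1$, so $Tf\in\mathcal P_k$. Let $\mu_k$ be the coefficient of $x^k$ in $Tt^k$.

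For $k\le d$ and $x\in\{0,1\}$, the map $f^{(k)}\mapsto(Tf)^{(k)}(x)$ is a well-defined positive functional on $\mathcal P_{d-k}$. By the Hahn–Banach theorem there is a positive measure $\nu_{k,x}$ on $[0,1]$, of mass $\mu_k$, with

$$(Tf)^{(k)}(x)=\int f^{(k)}\,d\nu_{k,x},\qquad f\in\mathcal P_d. \tag{12}$$

**Lemma 2**

*Consider a matched sequence of shape order $d+1$, where $d=d_n\to\infty$. Then $0\le1-\mu_k\le Ck^2/\lambda$ for all $k\le d$, and $\lambda(1-\mu_k)\to k(k+3)/2$ for each fixed $k$.*

*Proof.* The limit follows by comparing the coefficients of $x^k$ in (3).

By (12), $Tt^k$ has non-negative coefficients, and their sum is $(Tt^k)(1)\le1$. Hence $\mu_k\le1$ and $(Tt^k)'(1)\le k-1+\mu_k$.

The function $t^k-kt-\binom k2(1-t)^2$ is non-decreasing on $[0,1]$. Its image under $T$ is therefore non-decreasing, and

$$(Tt^k)'(1)\ge k\mu_1+\binom k2\{T(1-t)^2\}'(1)\ge k-Ck^2/\lambda.$$

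The last step uses (3) on $\mathcal P_2$. The two bounds on $(Tt^k)'(1)$ give the result. ∎

**Lemma 3**

*Let $0<y<\tau'<\infty$ and $d=\lfloor\tau'\lambda^{1/2}\rfloor$, and consider a matched sequence of shape order $d+1$. If $N\sim\mathrm{Bi}(d,\,y\lambda^{1/2}/d)$, then $\liminf E\mu_N\ge e^{-y^2/2}$.*

*Proof.* For $a,b\in[0,1]$ let $l(t)=(1-a)(1-t)+(1-b)t$. When $a\ne b$, let $F(a,b)$ be the value of the polynomial $T(l^d)$ at the point $a/(a-b)$. Expand this polynomial about 0 and about 1, and use (12). This gives

$$F(a,b)=\sum_{k=0}^d\binom dk a^k\int l^{\,d-k}\,d\nu_{k,0}=\sum_{k=0}^d\binom dk b^k\int l^{\,d-k}\,d\nu_{k,1}. \tag{13}$$

Both sums are polynomials in $(a,b)$, so they define $F$ for $a=b$ as well. The first decreases in $b$ and the second decreases in $a$. As $F(0,0)=1$, we have $0\le F\le1$. Moreover $F(a,a)$ is the mean of $\mu_k$ when $k$ has the $\mathrm{Bi}(d,a)$ distribution.

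Fix an integer $p\ge1$ and a number $a_*\in(y/\tau',1)$, and restrict to $a,b\le a_*$. In either sum, the terms with $k>d-p$ total at most $\varepsilon_n^p$, where

$$\varepsilon_n=(d+1)\,a_*^{(d-p)/p}=o(\lambda^{-1}).$$

Delete these terms from the first sum and take the $p$th root. The result is the $L^p$ norm of $l^{(d-k)/p}$ with respect to a positive measure on the pairs $(k,t)$, and this measure does not depend on $b$. The function $l^{(d-k)/p}$ is non-negative and convex in $b$, so the norm is convex in $b$. It lies between $H-\varepsilon_n$ and $H$, where $H=F^{1/p}\le1$. Consequently, for $0<\theta<1$,

$$1-H(a,\theta b)\ge\theta\{1-H(a,b)\}-\varepsilon_n.$$

The second sum gives the same inequality in the first variable. Applying both,

$$1-H(\theta a,\theta a)\ge\theta^2\{1-H(a,a)\}-2\varepsilon_n. \tag{14}$$

Now take $a=y\lambda^{1/2}/d$ and $\theta a=A/d$, with $A$ fixed, so that $\theta^{-2}=y^2\lambda/A^2$. The $\mathrm{Bi}(d,A/d)$ distribution converges, with all its moments, to the Poisson distribution with mean $A$. By lemma 2,

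$$\lambda\{1-F(A/d,A/d)\}\to A^2/2+2A.$$

Thus (14) gives $\limsup p\{1-H(a,a)\}\le y^2(1/2+2/A)$. Letting $A\to\infty$ we obtain

$$\liminf F(a,a)\ge\{1-y^2/(2p)\}_+^p.$$

Finally let $p\to\infty$. ∎

*Proof of theorem 1.* Pass to a subsequence along which $V$ tends to its lower limit, which we may suppose finite.

Let $X_x$ take the value $j/n$ with probability $w_j(x)$, and put $\zeta_x=(\lambda/q)^{1/2}(X_x-x)$. By (3), $E\zeta_x^2\to1$ for each $x\in(0,1)$. Add to $X_x$ an independent variable uniform on $[-1/(2n),1/(2n)]$, and let $p_x$ be the density of the resulting standardized variable. For fixed $x$ this changes $\zeta_x$ by $o(1)$, and

$$\|p_x\|^2=n(q/\lambda)^{1/2}\sum_jw_j^2(x).$$

Write $x=(1-\cos\theta)/2$, so that $d\theta=q^{-1/2}dx$. By Jensen's inequality,

$$V=\int_0^\pi\|p_x\|^2\,d\theta\ge\pi\|\bar p\|^2,\qquad \bar p=\frac1\pi\int_0^\pi p_x\,d\theta.$$

By Chebyshev's inequality and bounded convergence in $\theta$, the densities $\bar p$ are tight. Along a further subsequence they converge, in distribution and weakly in $L^2$, to a probability density $K$. Truncating $z^2$ shows that $\int z^2K\le1$, and we have $\pi\|K\|^2\le\lim V$. Replacing $K$ by its even part preserves both facts. Let $c$ be the characteristic function of this even density.

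We claim that

$$c(y)\ge e^{-y^2/2},\qquad 0<y<\tau. \tag{15}$$

Choose $\tau'\in(y,\tau)$, and take $d$ and $N$ as in lemma 3, with $N$ independent of $X_x$. Write $X_x=(1-\cos\Theta)/2$ with $\Theta\in[0,\pi]$. The function $\cos k\theta$ is a polynomial of degree $k$ in $x$, orthogonal under $d\theta$ to $\mathcal P_{k-1}$. Hence, for $1\le k\le d$,

$$\mu_k=\frac2\pi\int_0^\pi E(\cos k\Theta)\cos k\theta\,d\theta=\frac1\pi\int_0^\pi E\{\cos k(\Theta-\theta)+\cos k(\Theta+\theta)\}\,d\theta.$$

Fix $\theta\in(0,\pi)$. Then $\lambda^{1/2}(\Theta-\theta)=\zeta_x+o_p(1)$, and $N\lambda^{-1/2}\to y$ in probability. So $E\cos N(\Theta-\theta)=E\cos(y\zeta_x)+o(1)$.

The characteristic function of $N$ tends to zero uniformly on compact subsets of $(0,2\pi)$, and $\Theta+\theta\to2\theta$ in probability. So $E\cos N(\Theta+\theta)\to0$. Since $P(N=0)\to0$, bounded convergence gives $E\mu_N\to c(y)$, and lemma 3 gives (15).

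By Plancherel's formula, $\pi\|K\|^2=\int_0^\infty c^2\,dy$. With (15) this yields the second bound in (6). For the first, note that

$$\int K_EK\ge\frac{3}{4\sqrt5}\int(1-z^2/5)K\ge\frac{3}{5\sqrt5}=\|K_E\|^2.$$

Therefore

$$\pi\|K\|^2\ge v_E+\pi\|K-K_E\|^2=v_E+\int_0^\infty(c-c_E)^2\,dy,$$

and (15) completes the proof. ∎

The next two lemmas concern the estimator (9). The function $\delta_u(x,z)$ is smooth, and vanishes for $|z|\ge L/4$. At $x=u=0$, this function and its first derivatives in $x$ and $u$ are integrals of a linear function of $\omega$ against a second $\alpha$-derivative of a compactly supported function. They are therefore zero, and

$$|\delta_u(x,z)|\le C(x+u)^2,\qquad 0\le x,u\le1. \tag{16}$$

**Lemma 4**

*Let $\tau>0$, and let $0<\rho<1/2$ be so small that $\beta(1-\rho)>\alpha\rho$ on the support of $\Psi_0$. Suppose that, for $0\le u\le\tau$ and $|z|\le L/4$,*

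(a) *$|\delta_u(x,z)|\le\frac12\eta L^{-1}e^{-\tau L}(x+u)$ when $0\le x\le\rho$;*

(b) *$g_u(x,z)+\delta_u(x,z)>0$ when $\rho\le x\le1-\rho$.*

*Then, for all large $n$, the kernel of $U$ is non-negative and the estimator (9) has shape order $\lfloor\tau\lambda^{1/2}\rfloor$.*

*Proof.* We show that, for $0\le k\le\tau/h$ and every polynomial $f$, the derivative $(Uf)^{(k)}(x)$ is the integral of $f^{(k)}(x+hz)$ against a non-negative measure in $z$. This suffices, by lemma 1 and because $1/h\ge\lambda^{1/2}$. Put $u=kh$.

The beta mixture contributes a non-negative measure, by lemma 1. So does $J$, since

$$\begin{aligned}(Jf)^{(k)}(x)={}&E(1-h\Omega)^k\big[xf^{(k)}\{x+h\Omega(1-x)\}+(1-x)f^{(k)}(x-h\Omega x)\big]\\&+u\,E\Big\{(1-h\Omega)^{k-1}\int_{-\Omega x}^{\Omega(1-x)}f^{(k)}(x+hz)\,dz\Big\}.\end{aligned}$$

For $x\le1/2$ and $0<z\le L/4$, this last measure has density at least

$$(x/L+u/2)(1-hL)^k\ge\{1-o(1)\}L^{-1}e^{-\tau L}(x+u). \tag{17}$$

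The operator $S$ contributes a signed density. The substitution $\omega=\alpha+\beta$, $z=\beta(1-x)-\alpha x$ has unit Jacobian, so this density is (10) with $e^{-u\omega}$ replaced by $(1-h\omega)^k$. It differs from $\delta_u(x,z)$ by at most $Chu$, and it vanishes for $|z|\ge L/4$.

If $x\le\rho$, the signed density also vanishes for $z\le0$. By (a) and (17), it is dominated by the contribution of $\eta J$ when $n$ is large. The case $x\ge1-\rho$ follows by symmetry.

It remains to treat $\rho\le x\le1-\rho$. Consider any sequence of triples $(x_n,k_nh,z_n)$ in the stated ranges which converges to some $(x,u,z)$. Apply lemma 1 with $\ell=\Lambda/s$ and $a=0$, taking $R=0$ if $k_n=0$. Then $\ell^{k_n}/(\ell)_{k_n}\to e^{-su^2/2}$, and in probability

$$R/h\to su,\qquad RW/h\to su/2.$$

By Stirling's formula, the density of $(Y-x_n)/h$ converges to $\phi_{sq}$ locally uniformly. Condition on $(R,W)$ and use Fatou's lemma, first in $(R,W)$ and then in $s$. The density contributed by the beta mixture at $z_n$ is seen to have lower limit at least $g_u(x,z)$.

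The signed density tends to $\delta_u(x,z)$. By (b) and compactness, the sum of the two is positive throughout this region for all large $n$. ∎

**Lemma 5**

*If the kernel of $U$ is non-negative for all large $n$, then the sequence (9) is matched, and*

$$\limsup V(\tilde m)\le s_0^{1/2}\int_0^1\big(\|P_x*\phi_\epsilon\|+\eta\|\phi_\epsilon\|\big)^2q^{-1/2}\,dx. \tag{18}$$

*Proof.* All the operators involved map each $\mathcal P_d$ into itself. On a fixed $\mathcal P_d$, and for fixed $a$,

$$B_{\ell,a}f=f+\ell^{-1}\{a(1-2x)f'+\tfrac12qf''\}+O(\ell^{-2}),\qquad Jf=f+\tfrac16h^2L^2qf''+O(h^3).$$

Also $|B_{\ell,0}f-f|\le C/\ell$ for all $\ell>0$, which permits integration over $\gamma$. Integration by parts shows that $S$ annihilates $\mathcal P_3$ and that $Sf=O(h^4)$. The Bernstein operator changes $f$ by $O(n^{-1})$. On adding the first order terms we obtain

$$\lambda^{-1}(1-2x)f'+\tfrac12s_0\Lambda^{-1}qf''=\lambda^{-1}\mathcal Af,$$

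which proves (3).

For the variance, let $K_y$ be the beta density used by $B_{\Lambda/\epsilon,\,s_0/\epsilon}$ at the point $y$. Let $Z$ have the distribution $U(x,\cdot)$, and put $k_x=EK_Z$. The weights are $w_j(x)=\int k_xf_j$. Since $\int f_j=1/(n+1)$ and $\sum f_j=1$, the Cauchy–Schwarz inequality gives

$$\sum_jw_j^2(x)\le\|k_x\|^2/(n+1). \tag{19}$$

Both parameters of $K_y$ are at least one, so Stirling's formula gives

$$\|K_y\|^2\le\sup K_y\le C\lambda^{1/2}\{q(y)+\lambda^{-1}\}^{-1/2}.$$

The variable $Z$ has mean $x$ and variance at most $Cq/\lambda$. Hence $P(|Z-x|>q/2)\le\min\{1,C/(\lambda q)\}$, and outside this event $q(Z)\ge q/2$. It follows that

$$\|k_x\|^2\le E\|K_Z\|^2\le C(\lambda/q)^{1/2}. \tag{20}$$

Now fix $x\in(0,1)$, and use the coordinate $\zeta=(t-x)/(hq^{1/2})$. In this coordinate, $Z$ converges in distribution to $(1-\eta)P_x+\eta j_x$, where $j_x$ is the probability measure coming from $J$.

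If $y$ has coordinate $\zeta'$, the standardized version of $K_y$ converges to $\phi_\epsilon(\cdot-\zeta')$ in $L^2$, locally uniformly in $\zeta'$. Indeed it converges pointwise by Stirling's formula, hence in $L^1$, and it is uniformly bounded. By the estimates preceding (20), the values $|\zeta'|>M$ contribute at most $CM^{-2}+o(1)$ to the standardized $L^2$ norm of $k_x$. Therefore

$$hq^{1/2}\|k_x\|^2\to\|\{(1-\eta)P_x+\eta j_x\}*\phi_\epsilon\|^2.$$

Since $\|j_x*\phi_\epsilon\|\le\|\phi_\epsilon\|$, the bound (18) follows from (19), (20) and dominated convergence. ∎

The same calculation with $Z=x$ and the kernels of $B_{\lambda,1}$ gives $\limsup V(\hat m)\le\pi\|\phi_1\|^2=v_G$. Theorem 1 with $\tau=\infty$ gives the reverse inequality, so $V(\hat m)\to v_G$.

The last lemma shows that $S$ can produce any even change of kernel shape which respects mass and variance.

**Lemma 6**

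*Let $\Gamma$ be an even Schwartz function with $\int\Gamma=\int\zeta^2\Gamma=0$. Let $\varepsilon_1>0$, and let $I$ be a compact subinterval of $(0,1)$. There are a symmetric $\Psi_0\in C_c^\infty\{(0,\infty)^2\}$ and a function $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $I$, such that*

$$|\Gamma_x(\zeta)-\chi(x)\Gamma(\zeta)|\le\varepsilon_1(1+|\zeta|)^{-4}\qquad\text{for all }x\in(0,1),\ \zeta\in\mathbb R.$$

*Proof.* The moments of $\Gamma$ of orders 0 to 3 vanish, so $\Gamma=g^{(4)}$ for an even Schwartz function $g$. Put $w=(1+\zeta^2)^{-1}$ and write $g=w^{1/2}G(w)$. Then $G\in C^\infty[0,1]$. At $w=0$ this follows from the rapid decay of $g$ and its derivatives. At $w=1$ it follows because a smooth even function is a smooth function of $\zeta^2$ (Whitney, 1943).

For any $G_1\in C^4[0,1]$, the chain rule gives

$$|\partial_\zeta^4\{w^{1/2}G_1(w)\}|\le C\|G_1\|_{C^4}(1+|\zeta|)^{-5}.$$

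Next, $(\zeta^2+\varrho^2)^{-1/2}=w^{1/2}\{1+(\varrho^2-1)w\}^{-1/2}$. Differentiating with respect to $\varrho^2$ at $\varrho=1$ shows that the closed span of the functions $\{1+(\varrho^2-1)w\}^{-1/2}$ in $C^4[0,1]$ contains all polynomials. Point masses in $\varrho$ can be approximated by smooth densities. So there is $\mu\in C_c^\infty(0,\infty)$ such that

$$g_1(\zeta)=\int(\zeta^2+\varrho^2)^{-1/2}\mu(\varrho)\,d\varrho\quad\text{satisfies}\quad|g_1^{(4)}-\Gamma|\le\tfrac12\varepsilon_1(1+|\zeta|)^{-4}.$$

Take an even $\chi_0\in C_c^\infty(\mathbb R)$, with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]$. Use the coordinates $\alpha=\varrho e^{-y}/2$, $\beta=\varrho e^{y}/2$, and for $M\ge1$ define

$$\Psi_0\,d\alpha\,d\beta=\chi_0(y/M)\,\mu(\varrho)\,dy\,d\varrho.$$

This $\Psi_0$ is smooth, symmetric and compactly supported. With $v=\frac12\log\{x/(1-x)\}$ we have

$$q^{-1/2}\{\beta(1-x)-\alpha x\}=\varrho\sinh(y-v).$$

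The image of $\Psi_0$ under this map therefore has density

$$H_x(\zeta)=\int\chi_0\left\{\frac{v+\operatorname{arsinh}(\zeta/\varrho)}{M}\right\}\frac{\mu(\varrho)\,d\varrho}{(\zeta^2+\varrho^2)^{1/2}}.$$

The coefficients of $\alpha$ and $\beta$ in the map have product $-1$. Integration by parts then gives $\Gamma_x=H_x^{(4)}$.

Set $\chi(x)=\chi_0(v/M)$. The factor involving $\chi_0$ in $H_x$ differs from $\chi(x)$ by at most $CM^{-1}\log(2+|\zeta|)$. Its $i$th derivative in $\zeta$ is at most $CM^{-1}(1+|\zeta|)^{-i}$ in absolute value, for $1\le i\le4$. By Leibniz's rule,

$$|H_x^{(4)}-\chi(x)g_1^{(4)}|\le CM^{-1}\log(2+|\zeta|)\,(1+|\zeta|)^{-5},$$

where $C$ does not depend on $x$ or $M$. A sufficiently large $M$ meets all the requirements. ∎

*Proof of theorem 2.* Fix a small $\epsilon>0$. Choose an even density $K_1\in C_c^\infty(\mathbb R)$ with unit variance and $\pi\|K_1\|^2\le v_E+\epsilon$. Choose $I$ so that the integral of $q^{-1/2}$ over $[0,1]\setminus I$ is at most $\epsilon$.

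Let $\gamma_1(ds)=\frac32s^{-5/2}ds$ on $[1,\infty)$, which has mean 3. The density $G_1=\int\phi_s\,\gamma_1(ds)$ satisfies $G_1\ge c_1(1+|\zeta|)^{-4}$ for an absolute constant $c_1>0$. Let $\gamma$ put mass $1-\epsilon$ at $s=1$ and distribute the remaining mass as $\epsilon\gamma_1$.

Apply lemma 6 with $\Gamma=(1-\epsilon)(K_1-\phi_1)$ and $\varepsilon_1=\epsilon c_1/2$. The resulting $\Psi_0$ gives

$$\big|P_x-(1-\epsilon)\{\chi K_1+(1-\chi)\phi_1\}-\epsilon G_1\big|\le\tfrac12\epsilon G_1.$$

In particular, for all $x\in(0,1)$,

$$0<P_x\le\chi K_1+(1-\chi)\phi_1+2\epsilon G_1. \tag{21}$$

The remaining constants are chosen in the following order. Take $L\ge2$ so that $\Psi_0$ is supported in $(0,L/4)^2$. Take $\eta$ so small that $\eta L^2\le\epsilon$ and $\eta\|\phi_\epsilon\|\le\epsilon$. By (16), there is $\rho$, as small as lemma 4 requires, such that condition (a) holds for every $\tau\le\rho$. By (21), condition (b) holds at $u=0$. By continuity and compactness it holds for $0\le u\le\tau$, if $\tau\le\rho$ is small enough.

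Lemmas 4 and 5 now apply. We have $s_0=1+O(\epsilon)$ and $\|P_x*\phi_\epsilon\|\le\|P_x\|$. Thus (18) and (21) give $\limsup V(\tilde m)\le v_E+O(\epsilon)$, with an absolute implied constant. ∎

*Proof of theorem 3.* We first record an identity. For $\alpha,\beta,s>0$,

$$\int_0^1\phi_{sq}\{\beta(1-x)-\alpha x\}\,dx=\int_0^\infty e^{-su^2/2-u(\alpha+\beta)}\,du. \tag{22}$$

This is the classical formula for the mean local time of a Brownian bridge. To check it, take $s=1$, the general case following by scaling. The integrand on the left equals $\phi_x(\beta)\phi_{1-x}(\alpha)/\phi_1(\alpha+\beta)$. The Laplace transform of $x\mapsto\phi_x(\beta)$ is $(2p)^{-1/2}e^{-\beta\sqrt{2p}}$. Multiplying transforms shows that the numerator integrates to $\int_{\alpha+\beta}^\infty\phi_1$, which gives (22).

Now let $\epsilon=1$, and let $\gamma$ be the unit mass at 1. Put $t=1/(8\tau)$, and fix a smooth probability density $\varphi$ with compact support in $(0,t)$. For a large integer $N$ define

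$$\psi(\alpha)=\sum_{i=0}^N(-1)^i\binom Ni\varphi(\alpha-it),\qquad L=4(N+1)t.$$

Then $|\psi|\le2^N\sup\varphi$. The moments of $\psi$ of orders 0 and 1 vanish, so $\psi$ is the second derivative of a smooth function with compact support in $(0,L/4)$. Its Laplace transform $F(u)=\int e^{-u\alpha}\psi(\alpha)\,d\alpha$ satisfies

$$e^{-tu}(1-e^{-tu})^N\le F(u)\le(tu)^N,\qquad u\ge0. \tag{23}$$

For a small $\vartheta>0$, take

$$\Psi(\alpha,\beta)=-\vartheta\,\psi(\alpha)\psi(\beta),\qquad \eta=\vartheta c_N,\qquad c_N=32\,t\,(\sup\varphi)\,L\,e^{\tau L}\,4^{-N}.$$

Since $\tau L=(N+1)/2$ and $e^{1/2}<4$, the constant $c_N$ decreases exponentially in $N$.

We verify the conditions of lemma 4. By (10), $\delta_u(0,z)=-\vartheta e^{-uz}\psi(z)F(u)$. For $u\le\tau$ we have $tu\le1/8$, and so (23) gives

$$|\delta_u(0,z)|\le8\vartheta\,t\,(\sup\varphi)\,4^{-N}u=\tfrac14\eta L^{-1}e^{-\tau L}u.$$

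Condition (a) holds near $x=u=0$ by (16). For the remaining values of $u$, it holds for small $x$ by the last bound and uniform continuity. This determines $\rho$, which does not depend on $\vartheta$, because both sides of (a) are proportional to $\vartheta$. The function $g_u$ has a positive minimum on the compact set in (b). So (b) holds for all sufficiently small $\vartheta$.

It remains to evaluate (18), in which $P_x*\phi_1=\phi_2+\Gamma_x*\phi_1$. By (22) with $s=3$,

$$\int_0^1\left\{\int\phi_2\,(\Gamma_x*\phi_1)\,d\zeta\right\}q^{-1/2}dx=\int_0^1\left\{\int\phi_3\Gamma_x\,d\zeta\right\}q^{-1/2}dx=-\vartheta I_N,$$

where

$$I_N=\int_0^\infty e^{-3u^2/2}F(u)^2\,du.$$

Also $\pi\|\phi_2\|^2=v_G/\sqrt2$ and $2\le s_0\le2+\eta L^2$. Finally $\|\Gamma_x*\phi_1\|\le\|\phi_1\|\iint|\Psi|=O(\vartheta)$, uniformly in $x$. Hence, for fixed $N$ and as $\vartheta\to0$,

$$\limsup V(\tilde m)\le v_G-\vartheta\big(2\sqrt2\,I_N-C_0c_NL^2\big)+O(\vartheta^2), \tag{24}$$

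where $C_0$ is an absolute constant.

On the interval of unit length starting at $u=t^{-1}\log N$, (23) gives $F(u)\ge e^{-t}/(4N)$. Therefore $I_N\ge\exp(-C\log^2N)$, with $C$ depending only on $\tau$. As $c_NL^2$ decreases exponentially, the bracket in (24) is positive for some $N$. Fix this $N$, and then take $\vartheta$ small. ∎

*Proof of theorem 4.* (i) Suppose that $r_n/\lambda^{1/2}\to0$. For each integer $i\ge1$, take the sequence given by theorem 2 with $\delta=1/i$. There are integers $n_1<n_2<\cdots$ such that, for $n\ge n_i$, the $i$th sequence has shape order $r_n$, has $V\le v_E+2/i$, and has error at most $1/i$ in (3) for the monomials of degree at most $i$. Use the $i$th sequence for $n_i\le n<n_{i+1}$, and use $\hat m$ for $n<n_1$. The result is matched, with $\limsup V\le v_E$. By theorem 1 with $\tau=0$, we have $V\to v_E$.

Conversely, suppose that $r_n/\lambda^{1/2}\ge\tau>0$ along a subsequence. The proof of theorem 1 applies to that subsequence, and shows that $\limsup V>v_E$.

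(ii) If $r_n/\lambda^{1/2}\to\infty$, apply theorem 1 with $\tau=\infty$. Otherwise $r_n\le\tau\lambda^{1/2}$ for some finite $\tau$ and infinitely many $n$. Use the estimator of theorem 3 for all sufficiently large such $n$, and use $\hat m$ for the other values. This sequence is matched, has shape orders $r_n$, and has $\liminf V<v_G$. ∎
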